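# The critical stepsize of the cyclic coordinate-update algorithm in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Xu proved that the cyclic coordinate-update algorithm for a nonexpansive mapping with a fixed point converges weakly if its stepsizes satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^3<\infty$. We show that in finite dimensions the second condition can be replaced by $\alpha_k=O(k^{-1/3})$. For nonincreasing stepsizes in $(0,1]$ this is best possible: if $(k\alpha_k^3)$ is unbounded, then some nonexpansive mapping of $\mathbb R^3\times\mathbb R^3$ with a fixed point produces unbounded iterates. In every Hilbert space we also prove weak convergence under an averaged stepsize condition that is strictly weaker than the conditions of Peng and Xu.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 65K10, 90C25.

*Key words and phrases.* Krasnoselskii–Mann, nonexpansive mapping, cyclic coordinate-update, critical stepsize, contraction semigroup.

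## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is nonexpansive. We are concerned with the equation

$$Sx=0,\qquad S:=I-T,\tag{1.1}$$

whose solution set $\operatorname{zer}(S)=\operatorname{Fix}(T)$ is assumed to be nonempty. The classical method for (1.1) is the Krasnoselskii–Mann iteration [7, 8],

$$x^{k+1}=x^k-\alpha_kSx^k,\qquad k\ge1.\tag{1.2}$$

**Theorem 1.1.** (cf. [12]) *If $\alpha_k\in[0,1]$ and $\sum\alpha_k(1-\alpha_k)=\infty$, then the iterates (1.2) converge weakly to a point of $\operatorname{zer}(S)$.*

Suppose now that

$$H=H_1\times\cdots\times H_m.\tag{1.3}$$

Chow, Wu and Yin [3] proposed to carry out (1.2) one block at a time, always using the latest values of the other blocks. They proved that this cyclic coordinate-update algorithm (CCA) converges weakly when $\alpha_k=k^{-1/2}$. Peng and Xu [11] extended their result to all stepsizes with

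$$(\alpha1)\ \ \sum\alpha_k=\infty,\qquad\qquad(\alpha2)\ \ \sum\alpha_k^3<\infty.$$

They asked [11, Remark 3.2] whether the exponent $3$ can be increased, and whether the hypothesis of Theorem 1.1 is already enough. To our knowledge, theirs is the weakest published stepsize condition for the CCA with a general nonexpansive $T$. Larger steps are known to be admissible when the blocks are sampled at random [4]. There are also cyclic methods for monotone problems that use extrapolation or delayed updates [14, 15], but these are different algorithms.

In this paper we go beyond $(\alpha2)$ and determine the exact threshold for nonincreasing stepsizes in finite dimensions. A *grouping* of positive stepsizes is a choice of integers $1=k_1<k_2<\cdots$ such that, with $J_n:=\{k_n,\dots,k_{n+1}-1\}$,

$$K:=\sup_n\sum_{k\in J_n}\alpha_k^2<\infty.\tag{1.4}$$

Put $h_n:=\sum_{k\in J_n}\alpha_k$. We use two conditions.

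- **(G1)** For some grouping, $\sum_n1/h_n<\infty$.
- **(G2)** For some grouping and some $B>0$, $\#\{n:h_n\le t\}\le Bt$ for all $t>0$.

Theorem 3.4 shows that the CCA converges weakly under (G1), and converges under (G2) when $\dim H<\infty$. Condition (G1) follows from $(\alpha1)$ and $(\alpha2)$, and it allows $\alpha_k=1$ infinitely often. Condition (G2) follows from $(\alpha1)$ and

$$(\alpha3)\ \ \sup_{\lambda>0}\lambda^3\,\#\{k:\alpha_k>\lambda\}<\infty .$$

Condition $(\alpha3)$ is weaker than $(\alpha2)$. It holds whenever $\alpha_k=O(k^{-1/3})$, however large the implied constant is.

In Section 4 we prove a converse. Nonincreasing stepsizes in $(0,1]$ make the CCA converge on all finite-dimensional problems (1.1) if and only if

$$\sum\alpha_k=\infty\quad\text{and}\quad\sup_kk\alpha_k^3<\infty.\tag{1.5}$$

In particular, both questions of Peng and Xu have negative answers.

The proof under (G2) rests on a geometric fact about the flow $\dot y=-Sy$. If its residual is close to the worst-case bound at two very different late times, then the corresponding velocities are nearly orthogonal on average. In finite dimensions this leaves room for only a few such time scales.

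## 2. Preliminaries

Nonexpansiveness of $T$ is equivalent to

$$\langle Sx-Sy,x-y\rangle\ge\tfrac12\|Sx-Sy\|^2,\qquad x,y\in H.\tag{2.1}$$

Thus $S$ is monotone and $2$-Lipschitzian. The first lemma combines Opial's argument [10] with the demiclosedness principle; see [11, Lemmas 2.2 and 2.3].

**Lemma 2.1.** *If $\|Sx^k\|\to0$ and $(\|x^k-z\|)$ converges for every $z\in\operatorname{zer}(S)$, then $(x^k)$ converges weakly to a point of $\operatorname{zer}(S)$.*

**Lemma 2.2.** (Kirszbraun [6]) *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

Let $\Phi_tx$ be the solution at time $t\ge0$ of $\dot y=-Sy$, $y(0)=x$. The following properties are standard (cf. [2]).

**Lemma 2.3.** *Let $x,y\in H$, $z\in\operatorname{zer}(S)$ and $t>0$. Then:*

*(a) $\|\Phi_tx-\Phi_ty\|^2+\int_0^t\|S\Phi_sx-S\Phi_sy\|^2\,ds\le\|x-y\|^2$;*

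*(b) $\|S\Phi_tx\|$ is nonincreasing in $t$, and $\|S\Phi_tx\|\le\|x-z\|/\sqrt t$;*

*(c) $\|S\Phi_tx\|\ge e^{-2t}\|Sx\|$ and $\|\Phi_tx-x+tSx\|\le t^2\|Sx\|$.*

*Proof.* For (a), differentiate $\|\Phi_tx-\Phi_ty\|^2$ and use (2.1).

By (a), $\|\Phi_{t+h}x-\Phi_tx\|/h$ is nonincreasing in $t$. Letting $h\to0$ gives the first part of (b). The second part then follows from (a) with $y=z$.

The function $f(t)=\|S\Phi_tx\|$ satisfies $|f(t)-f(s)|\le2\int_s^tf$ for $s<t$. Hence it is Lipschitzian with $f'\ge-2f$ almost everywhere, which gives the first part of (c). For the second, integrate $\|S\Phi_sx-Sx\|\le2s\|Sx\|$. ∎

### 2.1. The cyclic coordinate-update algorithm

Given (1.3), let $S_ix:=(0,\dots,0,(Sx)_i,0,\dots,0)$. Starting from any $x^1\in H$, the CCA of [3] is

$$x^{k+1}=E^{\alpha_k}x^k,\qquad E^\alpha:=(I-\alpha S_m)\cdots(I-\alpha S_1).\tag{2.2}$$

The next estimate is [3, Lemma 3.1] with a different constant. We include a proof because we do not assume $\alpha<1$.

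**Lemma 2.4.** *For all $\alpha>0$ and $x\in H$,*

$$\|E^\alpha x-x+\alpha Sx\|\le m^2(1+2\alpha)^m\alpha^2\|Sx\|.$$

*Proof.* Let $y^0=x$, $y^j=y^{j-1}-\alpha S_jy^{j-1}$ and $\delta_j=\|y^j-x\|$. Then $\delta_j\le(1+2\alpha)\delta_{j-1}+\alpha\|Sx\|$, so $\delta_j\le j\alpha(1+2\alpha)^m\|Sx\|$. The vector to be estimated is $\alpha\sum_j(S_jx-S_jy^{j-1})$, and its norm is at most $2\alpha\sum_j\delta_{j-1}$. ∎

The result that we improve is the following.

**Theorem 2.5.** [11, Theorem 3.3] *Under $(\alpha1)$ and $(\alpha2)$, the iterates (2.2) converge weakly to a point of $\operatorname{zer}(S)$.*

## 3. An improvement of [11, Theorem 3.3]

We need three lemmas. The first relates the stepsize conditions of Section 1.

**Lemma 3.1.** *Let positive stepsizes satisfy $(\alpha1)$. Then $(\alpha2)$ implies (G1), and $(\alpha3)$ implies (G2).*

*Proof.* In either case $(\alpha_k)$ is bounded. If $\sum\alpha_k^2<\infty$, choose the groups so that $h_n\ge n^2$. Then both (G1) and (G2) hold.

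Otherwise, end each group as soon as its sum of squares reaches $1$. Then (1.4) holds, and the Cauchy–Schwarz inequality gives $1\le h_n\sum_{k\in J_n}\alpha_k^3$. So $(\alpha2)$ implies (G1).

Now assume $(\alpha3)$ and let $C$ be the supremum appearing there. For $\lambda>0$,

$$\sum_{\alpha_k>\lambda}\alpha_k^2\le\sum_{i\ge0}(2^{i+1}\lambda)^2\,C(2^i\lambda)^{-3}=\frac{8C}\lambda.$$

If $N$ groups have $h_n\le t$, summing $\alpha_k^2$ over them gives $N\le\lambda Nt+8C/\lambda$. Taking $\lambda=1/(2t)$ yields $N\le32Ct$. ∎

Fix $z\in\operatorname{zer}(S)$. The second lemma is the near-orthogonality described in Section 1.

**Lemma 3.2.** *Let $y(\cdot)$ and $\tilde y(\cdot)$ be trajectories of $\Phi$ with $\|y(0)-z\|\le R$ and $\|\tilde y(0)-z\|\le\tilde R$, where $R,\tilde R>0$ and $1/M\le R/\tilde R\le M$. Let $0<L\le\tilde L$, and let $\mathbb E$ denote the average over $(t,s)\in[L/2,L]\times[\tilde L/2,\tilde L]$. Then*

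$$\mathbb E\,|\langle Sy(t),S\tilde y(s)\rangle|\le4\sqrt\kappa\,\frac{R\tilde R}{\sqrt{L\tilde L}},\qquad\text{where }\ \kappa:=\frac{12M}{\sqrt L}+\sqrt{\frac{2L}{\tilde L}}.$$

*Proof.* Translate so that $z=0$, and write $g=Sy$, $\tilde g=S\tilde y$. By Lemma 2.3, $\|y(t)\|\le R$ for all $t$, and $\|g(t)\|\le R\sqrt{2/L}$ for $t\ge L/2$. Since $g=-\dot y$, integration gives

$$\|\mathbb Eg(t)\|\le4R/L,\qquad\mathbb E\langle g(t),y(t)\rangle\le R^2/L.$$

The analogous bounds hold for $\tilde y$. Put

$$X:=\langle g(t),\tilde y(s)\rangle+\langle\tilde g(s),y(t)\rangle,\qquad Y:=\langle g(t),y(t)\rangle+\langle\tilde g(s),\tilde y(s)\rangle .$$

Monotonicity of $S$ gives $Y\ge0$ and $X\le Y$, so $|X|\le2Y-X$. Moreover,

$$\mathbb EX=\langle\mathbb Eg,\mathbb E\tilde y\rangle+\langle\mathbb E\tilde g,\mathbb Ey\rangle.$$

Therefore

$$\mathbb E|X|\le\frac{2(R^2+\tilde R^2)+8R\tilde R}{L}\le\frac{12MR\tilde R}{L}.$$

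Since $|\langle\tilde g(s),y(t)\rangle|\le R\tilde R\sqrt{2/\tilde L}$, we obtain

$$\mathbb E|\langle g(t),\tilde y(s)\rangle|\le\kappa R\tilde R/\sqrt L.\tag{3.1}$$

For any $h>0$, the trajectory $\tilde y(\cdot+h)$ satisfies the same hypotheses as $\tilde y$. So (3.1) also holds with $\tilde y(s+h)$ in place of $\tilde y(s)$.

To pass from positions to velocities, write

$$h\tilde g(s)=\tilde y(s)-\tilde y(s+h)+\int_0^h\big(\tilde g(s)-\tilde g(s+u)\big)\,du.\tag{3.2}$$

Lemma 2.3(a) gives

$$\mathbb E\|\tilde g(s)-\tilde g(s+u)\|^2\le\frac2{\tilde L}\,\|\tilde y(\tilde L/2)-\tilde y(\tilde L/2+u)\|^2\le\frac{4u^2\tilde R^2}{\tilde L^2}.$$

Hence the integral in (3.2) has average norm at most $h^2\tilde R/\tilde L$. Pairing (3.2) with $g(t)$, we find

$$\mathbb E|\langle g(t),\tilde g(s)\rangle|\le\frac{R\tilde R}{\sqrt L}\Big(\frac{2\kappa}h+\frac{\sqrt2\,h}{\tilde L}\Big).$$

Take $h=\sqrt{\kappa\tilde L}$. ∎

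For $R,t>0$ define

$$\omega(R,t):=\frac{\sqrt t}R\,\sup\{\|S\Phi_tx\|:\|x-z\|\le R\}.$$

By Lemma 2.3(b), $\omega\le1$. The third lemma shows that in finite dimensions $\omega$ is much smaller at most time scales.

**Lemma 3.3.** *Let $\dim H=d<\infty$, $R_0>0$ and $M\ge1$. For $j\in\mathbb Z$ put*

$$\Omega_j:=\sup\{\omega(R,4^j):R_0\le R\le MR_0\}.$$

*There is a constant $c_d$, depending only on $d$, such that for every integer $q\ge1$,*

$$\#\{j:2^j\ge M,\ \Omega_j>4^{-q}\}\le c_d\,q.$$

*Proof.* Choose a positive integer $l_d$ with $2^{l_d}>224\,d^2(d+1)^2$, and put $l=8q+l_d$. We show that the set has at most $(d+1)l$ elements, so that $c_d=(d+1)(8+l_d)$ works.

Suppose it has more. Then it contains $j_1<\dots<j_{d+1}$ with $2^{j_1}\ge2^lM$ and $j_{i+1}-j_i\ge l$. Put $L_i=4^{j_i}$. By the definition of $\Omega_j$ and Lemma 2.3(b), there are radii $R_i\in[R_0,MR_0]$ and trajectories $y_i$ with $\|y_i(0)-z\|\le R_i$ and

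$$\|Sy_i(t)\|>4^{-q}R_i/\sqrt{L_i},\qquad0\le t\le L_i.$$

For $s_i\in[L_i/2,L_i]$ let $v_i:=Sy_i(s_i)/\|Sy_i(s_i)\|$. These $d+1$ unit vectors are linearly dependent. Pairing a dependence relation with a vector whose coefficient has the largest modulus gives

$$1\le\sum_{i\ne i'}|\langle v_i,v_{i'}\rangle|.$$

Average this over $s_1,\dots,s_{d+1}$. Lemma 3.2 applies to each pair with $\kappa\le14\cdot2^{-l}$, so

$$1\le4d(d+1)\,16^q\sqrt{14\cdot2^{-l}}.$$

Squaring gives $2^{l_d}\le224\,d^2(d+1)^2$, a contradiction. ∎

We can now prove the main theorem.

**Theorem 3.4.** *Suppose that $I-S$ is nonexpansive, $\operatorname{zer}(S)\ne\emptyset$ and $\alpha_k>0$ for all $k$. Assume that either*

*(i) (G1) holds, or*

*(ii) $\dim H<\infty$ and (G2) holds.*

*Then the iterates (2.2) converge weakly to a point of $\operatorname{zer}(S)$, and in case (ii) they converge in norm. Moreover,*

$$\sum\alpha_k^2\|Sx^k\|<\infty,\qquad\sum\alpha_k\|Sx^k\|^2<\infty.\tag{3.3}$$

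*Proof.* We compare the iterates with the flow, in the spirit of the almost-orbits of [9]. It is well known that summable errors do not affect convergence (see, e.g., [1]). The task is to prove that the errors are summable.

*Step 1: interpolation.* Fix a grouping as in the hypothesis. In both cases $h_n\to\infty$. Since $\alpha_k\le\sqrt K$, Lemma 2.4 gives a constant $c=c(m,K)$ such that

$$\|x^{k+1}-x^k+\alpha_kSx^k\|\le c\,\alpha_k^2\|Sx^k\|.\tag{3.4}$$

Put $t_1=0$ and $t_{k+1}=t_k+\alpha_k$, so that $t_k\to\infty$. Define

$$x(t):=\Phi_{t-t_k}x^k,\qquad t_k\le t<t_{k+1}.$$

By (3.4) and Lemma 2.3(c), the jump of this path at $t_{k+1}$ has size

$$\varepsilon_k:=\|x^{k+1}-\Phi_{\alpha_k}x^k\|\le(c+1)\alpha_k^2\|Sx^k\|.$$

By Lemma 2.3(b),

$$\|Sx^{k+1}\|\le\|Sx^k\|+2\varepsilon_k\le\big(1+2(c+1)\alpha_k^2\big)\|Sx^k\|.$$

Hence $\|Sx^l\|\le e^{2(c+1)K}\|Sx^k\|$ whenever $k_n\le k\le l\le k_{n+1}$. Also, by Lemma 2.3(c),

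$$\|Sx^k\|\le e^{2\sqrt K}\|Sx(t)\|,\qquad t_k\le t<t_{k+1}.\tag{3.5}$$

Let $\gamma_n:=\|Sx^{k_n}\|$ and $I_n:=[t_{k_n},t_{k_{n+1}})$. The interval $I_n$ has length $h_n$. The preceding bounds give a constant $A=A(m,K)\ge1$ such that

$$\max_{k\in J_n}\|Sx^k\|\le A\gamma_n,\qquad\sum_{k\in J_n}\varepsilon_k\le A\gamma_n,\qquad\gamma_{n+1}\le A\inf_{t\in I_n}\|Sx(t)\|.\tag{3.6}$$

Let $e(a,t]$ denote the total size of the jumps in $(a,t]$. If $y(\cdot)$ is a trajectory of the flow on $[a,\infty)$, then

$$\Big(\|x(t)-y(t)\|^2+\int_a^t\|Sx(s)-Sy(s)\|^2ds\Big)^{1/2}\le\|x(a)-y(a)\|+e(a,t].\tag{3.7}$$

Indeed, the left side is nonincreasing between jumps by Lemma 2.3(a). At a jump it increases by at most the size of that jump.

For an index $n_0$ to be chosen, put

$$D_n:=\|x^{k_{n_0}}-z\|+A\sum_{l=n_0}^n\gamma_l,\qquad n\ge n_0.$$

By (3.6), and by (3.7) with $y\equiv z$, for $t_{k_{n_0}}\le t\le t_{k_{n+1}}$ we have

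$$e(t_{k_{n_0}},t]\le D_n,\qquad\|x(t)-z\|^2+\int_{t_{k_{n_0}}}^t\|Sx(s)\|^2ds\le D_n^2.\tag{3.8}$$

Steps 2–4 show that the nondecreasing sequence $(D_n)$ is bounded.

*Step 2: case (i).* By (3.6) and (3.8), $\sum_{n=n_0}^Nh_n\gamma_{n+1}^2\le A^2D_N^2$. Choose $n_0$ so that $A^2(\sum_{n\ge n_0}1/h_n)^{1/2}\le1/2$. The Cauchy–Schwarz inequality gives

$$D_{N+1}-D_{n_0}=A\sum_{n=n_0}^N\gamma_{n+1}\le\tfrac12D_N\le\tfrac12D_{N+1}.$$

Thus $D_{N+1}\le2D_{n_0}$ for all $N\ge n_0$.

*Step 3: the residual on a set of times.* Let $U=[a,b)$ be a bounded interval on which $\|x(t)-z\|\le R$. Suppose that the jumps in $(a,b)$ have total size at most $R$. We claim that for every measurable $F\subset U$, of measure $|F|$, and every $h>0$,

$$\frac1R\int_F\|Sx(t)\|\,dt\le\frac{|F|\,\omega(R,h)}{\sqrt h}+4\sqrt h.\tag{3.9}$$

Let $V_\nu:=U\cap[a+\nu h,a+(\nu+1)h)$ for $\nu\ge0$. By (3.7) with $y\equiv z$ and the Cauchy–Schwarz inequality,

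$$\int_{V_0}\|Sx(t)\|\,dt\le2R\sqrt h.$$

If $\nu\ge1$ and $V_\nu\ne\emptyset$, let $y_\nu$ be the trajectory that agrees with $x(\cdot)$ at the left endpoint of $V_{\nu-1}$. On $V_\nu$ it has run for time at least $h$, so $\|Sy_\nu(t)\|\le R\,\omega(R,h)/\sqrt h$ there. By (3.7),

$$\int_{V_\nu}\|Sx(t)-Sy_\nu(t)\|\,dt\le\sqrt h\,e_\nu,$$

where $e_\nu$ is the total size of the jumps in the interior of $V_{\nu-1}\cup V_\nu$. Each jump is counted at most twice, so $\sum_\nu e_\nu\le2R$. Adding these bounds proves (3.9).

*Step 4: case (ii).* Choose a positive integer $s$ with

$$2^s\log2>32A^2(B+1)(c_d+1),\tag{3.10}$$

and put $P=4^s$ and $M=2^P$. Choose $n_0$ so that $h_n\ge2^{P+s}$ for all $n\ge n_0$. Let $R_0:=D_{n_0}$. If $R_0=0$, the iterates are eventually equal to $z$ and $D_n\equiv0$. So assume $R_0>0$. We claim that $D_n<MR_0$ for all $n\ge n_0$.

Suppose not, and let $N$ be the first index with $D_N\ge MR_0$. By (3.6),

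$$P\log2\le\sum_{n=n_0}^{N-1}\log\frac{D_{n+1}}{D_n}\le\sum_{n=n_0}^{N-1}\frac{A\gamma_{n+1}}{D_n}\le A^2\sum_{n=n_0}^{N-1}\frac1{h_nD_n}\int_{I_n}\|Sx(t)\|\,dt.\tag{3.11}$$

We sort these terms by the sizes of $D_n$ and $h_n$. For $1\le p\le P$ put $R_p=2^pR_0$, and let $U_p$ be the union of the intervals $I_n$, $n_0\le n<N$, with $R_p/2\le D_n<R_p$. By (3.8), each nonempty $U_p$ is an interval to which Step 3 applies with $R=R_p$.

For $i\ge P+s$, let $F_{p,i}$ be the union of those $I_n\subset U_p$ with $2^i\le h_n<2^{i+1}$. Condition (G2) gives $\sum_p|F_{p,i}|\le4B\cdot4^i$. Put

$$b_i:=2^{-i}\sum_{p=1}^P\frac1{R_p}\int_{F_{p,i}}\|Sx(t)\|\,dt.$$

Then (3.11) implies

$$P\log2\le2A^2\sum_{i\ge P+s}b_i.\tag{3.12}$$

For an integer $q\ge0$, apply (3.9) with $h=4^{i-s-q}$ and sum over $p$. With $\Omega_j$ as in Lemma 3.3, this gives

$$b_i\le4\cdot2^s\big(B\,2^q\,\Omega_{i-s-q}+2^{-q}\big).$$

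Let $\beta:=4(B+1)2^s$. Taking $q=0$ shows that $b_i\le\beta$. For $q\ge1$, the inequality $b_i>2^{-q}\beta$ forces $\Omega_j>4^{-q}$, where $j=i-s-q\ge P-q$. At most $q$ such $j$ are smaller than $P$. By Lemma 3.3, at most $c_dq$ of them are at least $P$. Consequently,

$$\sum_{i\ge P+s}b_i\le\sum_{q\ge1}2^{1-q}\beta\,(c_d+1)q=4\beta(c_d+1).$$

Now (3.12) gives $4^s\log2\le32A^2(B+1)(c_d+1)2^s$, contrary to (3.10). This proves the claim.

*Step 5: conclusion.* In both cases $\sum\gamma_n<\infty$. By (3.6), $\|Sx^k\|\to0$ and $\sum\varepsilon_k<\infty$. For every $z'\in\operatorname{zer}(S)$, Lemma 2.3(a) gives

$$\|x^{k+1}-z'\|\le\|x^k-z'\|+\varepsilon_k.$$

Hence $(\|x^k-z'\|)$ converges, and Lemma 2.1 applies. The first series in (3.3) is at most $AK\sum\gamma_n$. The second converges by (3.5) and (3.8). ∎

By Lemma 3.1, part (i) contains Theorem 2.5, and part (ii) has the following consequence.

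**Corollary 3.5.** *Let $\dim H<\infty$, let $I-S$ be nonexpansive and let $\operatorname{zer}(S)\ne\emptyset$. If positive stepsizes satisfy $(\alpha1)$ and $(\alpha3)$, then the iterates (2.2) converge to a point of $\operatorname{zer}(S)$. In particular, they converge if $\sum\alpha_k=\infty$ and $\alpha_k=O(k^{-1/3})$.*

We also obtain a rate for the last iterate. For comparison, [3, Corollary 3.5] gives $\min_{j\le k}\|Sx^j\|^2=o(k^{-1/2})$ when $\alpha_k=k^{-1/2}$.

**Corollary 3.6.** *Let $H$ and $S$ be as in Corollary 3.5, and let $\alpha_k=ak^{-1/3}$ with $a>0$. Then $\|Sx^k\|^2=o(k^{-2/3})$.*

*Proof.* Let $\alpha_k\le1/2$. Put $\delta=Sx^{k+1}-Sx^k$ and $\xi=x^{k+1}-x^k+\alpha_kSx^k$. By (2.1), $\|\delta\|^2\le2\langle\delta,\xi-\alpha_kSx^k\rangle$. Together with (3.4), this gives

$$\|Sx^{k+1}\|^2-\|Sx^k\|^2\le\frac{2\|\delta\|\|\xi\|-(1-\alpha_k)\|\delta\|^2}{\alpha_k}\le\frac{2\|\xi\|^2}{\alpha_k}\le2c^2\alpha_k^3\|Sx^k\|^2.$$

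The sums $\sum_{k/2\le l\le k}\alpha_l^3$ are bounded. So there is a constant $C$ with $\|Sx^k\|^2\le C\|Sx^l\|^2$ for all large $k$ and $k/2\le l\le k$. Hence

$$\tfrac a2\,k^{2/3}\|Sx^k\|^2\le C\sum_{k/2\le l\le k}\alpha_l\|Sx^l\|^2,$$

and the right side tends to zero by (3.3). ∎

**Remark 3.7.** Condition (G1) is strictly weaker than $(\alpha1)$ and $(\alpha2)$. Take $\alpha_k=1$ when $k$ is a fourth power, and $\alpha_k=k^{-3/8}$ otherwise. The grouping $k_n=n^4$ has $K\le16$ and $h_n\ge4n^3(n+1)^{-3/2}$. So (G1) holds, although $\alpha_k\not\to0$.

**Remark 3.8.** The proofs use the algorithm only through (3.4). The results of this section therefore remain valid if the order of the blocks changes arbitrarily from one sweep to the next.

## 4. Sharpness of the order $k^{-1/3}$

Slow planar rotations are familiar worst cases for fixed point iterations over a prescribed number of steps; see [5] and [13, Theorem 4.1]. We place infinitely many of them on nested annuli. We then add coordinates in which the errors of the cyclic sweep accumulate with one sign.

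**Theorem 4.1.** *Let $(\alpha_k)\subset(0,1]$ be nonincreasing, with $\sup_kk\alpha_k^3=\infty$. Then there are a nonexpansive mapping $T$ on $H=\mathbb R^3\times\mathbb R^3$ with $T0=0$ and a point $x^1$ for which the iterates (2.2), with $m=2$, are unbounded.*

*Proof.* We identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. Write $\Sigma_N:=\sum_{k\le N}\alpha_k$, and note that $\Sigma_N\ge N\alpha_N$.

*Step 1: a planar mapping.* Let $r_1=1/5$. Given $r_j\in(0,1/5]$, choose $N_j$ with

$$r_j\big(N_j\alpha_{N_j}^3\big)^{1/2}\ge j.\tag{4.1}$$

Then $\Sigma_{N_j}\ge1$. Define

$$\eta_j:=\frac1{4\sqrt{\Sigma_{N_j}}}\le\frac14,\qquad\lambda_j:=1-\eta_j^2-\mathrm i\eta_j,\qquad r_{j+1}:=\frac{(1-|\lambda_j|)r_j}{20}.$$

Here $|\lambda_j|^2=1-\eta_j^2+\eta_j^4<1$. The annuli $C_j:=\{u:r_j/2\le|u|\le5r_j\}$ are pairwise disjoint. Put $T_00=0$ and $T_0u=\lambda_ju$ on $C_j$.

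Let $u\in C_j$, and let $u'$ be zero or lie in a later annulus. Then $2|u'|\le(1-|\lambda_j|)|u|$, so

$$|T_0u-T_0u'|\le|\lambda_j||u|+|u'|\le|u|-|u'|\le|u-u'|.$$

Thus $T_0$ is nonexpansive on its domain. Extend it to $\mathbb C$ by Lemma 2.2, and let $G:=(I-T_0)/20$. Then $G0=0$, and (2.1) gives

$$\langle Gu-Gu',u-u'\rangle\ge10|Gu-Gu'|^2.\tag{4.2}$$

In particular, $G$ is monotone and $\frac1{10}$-Lipschitzian.

*Step 2: the mapping $T$.* Let $H_1=H_2=\mathbb C\times\mathbb R$. We use coordinates $(u,w,s,\sigma)\in\mathbb C^2\times\mathbb R^2$ on $H$, defined by

$$x=\big((u+w,\ s+\sigma),\ (u-w,\ s-\sigma)\big).$$

Then $\|x\|^2=2(|u|^2+|w|^2+s^2+\sigma^2)$. In these coordinates, define

$$T(u,w,s,\sigma):=\big(u-Gu,\ 0,\ s,\ \tfrac12|Gu+w|\big).$$

Let $\delta u,\delta w,\delta G$ be the differences of $u,w,Gu$ at two points. By (4.2),

$$|\delta u-\delta G|^2+\tfrac14|\delta G+\delta w|^2\le|\delta u|^2-19|\delta G|^2+\tfrac12|\delta G|^2+\tfrac12|\delta w|^2\le|\delta u|^2+|\delta w|^2.$$

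So $T$ is nonexpansive, and $T0=0$. We start the algorithm at $(u_1,w_1,s_1,\sigma_1)=(1,0,0,0)$.

*Step 3: one sweep.* We omit the index $k$. A hat marks values after the first block update, and a plus marks values after the second. Put

$$\beta=\frac\alpha2\le\frac12,\qquad\theta=\frac\beta{2-\beta}\le\frac13,\qquad g=Gu,\qquad\hat g=G\hat u,\qquad f=g+w.$$

The sequence $(\theta_k)$ is nonincreasing. With $X=\sigma-\frac12|f|$ and $Y=\hat\sigma-\frac12|\hat g+\hat w|$, the sweep is

$$\begin{aligned}
\hat u&=u-\beta f,&\hat w&=w-\beta f,&\hat s&=s-\beta X,&\hat\sigma&=\sigma-\beta X,\\
u^+&=\hat u-\beta(\hat g-\hat w),\quad&w^+&=\hat w+\beta(\hat g-\hat w),\quad&s^+&=\hat s+\beta Y,\quad&\sigma^+&=\hat\sigma-\beta Y.
\end{aligned}$$

In particular, $|\hat g-g|\le\beta|f|/10$, and

$$u^+-u=-\beta(g+\hat g)-\beta^2f,\qquad w^+-w=\beta(g+\hat g)-\beta(2-\beta)f.\tag{4.3}$$

Eliminating $f$ gives

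$$u^+-\theta w^+=u-\theta w-\beta(1+\theta)(g+\hat g).\tag{4.4}$$

The second identity in (4.3) can be written as $w^+=(1-2\beta)w+\beta^2f+\beta(\hat g-g)$. Hence

$$|w^+|\le(1-2\beta)|w|+2\beta^2|f|\le(1-\beta)|w|+\beta|g|.\tag{4.5}$$

We claim that at every sweep

$$|w|\le|u|/5,\qquad|\hat u-u|\le|u|/4,\qquad|u^+-u|\le|u|/4.\tag{4.6}$$

The first inequality holds initially. Whenever it holds, $|g|\le|u|/10$ and $|f|\le3|u|/10$. Then $|\hat u-u|\le|u|/4$, and (4.3) gives $|u^+-u|\le\beta|u|/2\le|u|/4$. By (4.5),

$$|w^+|\le\tfrac15(1-\beta/2)|u|\le\tfrac15|u^+|.$$

So (4.6) follows by induction.

For the last two coordinates, put $\Delta:=\frac12(|f|-|\hat g+\hat w|)$. Since $\hat g+\hat w=(1-\beta)f+(\hat g-g)$, we have $\Delta\ge\frac9{20}\beta|f|$. Moreover $Y=(1-\beta)X+\Delta$, so

$$s^+-s=\beta(\Delta-\beta X),\qquad\sigma^+-\sigma=-\beta\big((2-\beta)X+\Delta\big).$$

Eliminating $X$ gives

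$$s^+-s-\theta(\sigma^+-\sigma)=\beta(1+\theta)\Delta\ge\tfrac1{10}\alpha^2|f|.\tag{4.7}$$

*Step 4: $|u_k|>r_j$ for all $k\le N_j$.* Fix $j$ and write $r,\eta,N$ for $r_j,\eta_j,N_j$. On $C_j$ we have $Gu=\zeta u$, where $\zeta=(\eta^2+\mathrm i\eta)/20$. Note that $\eta/20\le|\zeta|\le\eta/10$.

Suppose the assertion fails, and let $b\le N$ be the first index with $|u_b|\le r$. Since $|u_1|>4r$, there is a last index $a-1<b$ with $|u_{a-1}|>4r$. By (4.6), $|u_a|>3r$, so $a<b$. For $a\le k<b$ we have $r<|u_k|\le4r$, and both $u_k$ and $\hat u_k$ lie in $C_j$. For these $k$,

$$|g_k|\le\eta r,\qquad\langle u_k,g_k\rangle\le\eta^2r^2,\qquad|\hat g_k-g_k|\le\frac\eta{20}(\eta r+|w_k|).$$

Let $v_k:=u_k-\theta_kw_k$. By (4.6), $\frac{14}{15}|u_k|\le|v_k|\le\frac{16}{15}|u_k|$ for all $k$. For $a\le k<b$ it follows that

$$\langle v_k,g_k+\hat g_k\rangle\le2\eta^2r^2+\tfrac23\eta r|w_k|+\tfrac14\eta r(\eta r+|w_k|)\le3\eta^2r^2+\eta r|w_k|.$$

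By (4.4),

$$v_{k+1}=v_k-\beta_k(1+\theta_k)(g_k+\hat g_k)+(\theta_k-\theta_{k+1})w_{k+1}.$$

Pair this identity with $v_k/|v_k|$. Since $(1+\theta_k)r/|v_k|\le2$ and $|w_{k+1}|\le r$, we get

$$|v_{k+1}|\ge|v_k|-2\beta_k(3\eta^2r+\eta|w_k|)-(\theta_k-\theta_{k+1})r.\tag{4.8}$$

Summing (4.5) gives

$$\sum_{k=a}^{b-1}\beta_k|w_k|\le|w_a|+\sum_{k=a}^{b-1}\beta_k|g_k|\le r+\tfrac12\eta r\,\Sigma_N.$$

Now sum (4.8), using $\eta^2\Sigma_N=1/16$ and $\eta\le1/4$:

$$|v_a|-|v_b|\le\big(4\eta^2\Sigma_N+2\eta+\tfrac13\big)r\le\tfrac{13}{12}r.$$

On the other hand, $|v_a|-|v_b|\ge\frac{14}{15}\cdot3r-\frac{16}{15}r=\frac{26}{15}r$. This contradiction proves the assertion.

*Step 5: divergence.* Keep the notation of Step 4, and let $|u|>r$. Choose $u'$ with $|u'|=r$ such that $\zeta u'$ is a positive multiple of $u$. Monotonicity of $G$ gives

$$2|u||Gu|\ge\langle Gu,u-u'\rangle\ge\langle\zeta u',u-u'\rangle\ge\frac{(\eta-\eta^2)r|u|}{20}.$$

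Hence $|Gu|\ge\eta r/60$. By Step 4 and (4.1),

$$\sum_{k\le N}\alpha_k^2|g_k|\ge\frac{\eta r}{60}\,\alpha_N\Sigma_N=\frac{r\,\alpha_N\sqrt{\Sigma_N}}{240}\ge\frac j{240}.$$

Since $j$ is arbitrary, $\sum\alpha_k^2|g_k|=\infty$.

Because $w_1=0$, the first inequality in (4.5) gives $\sum_{k\le n}\alpha_k|w_k|\le\frac12\sum_{k\le n}\alpha_k^2|f_k|$ for every $n$. Since $|g_k|\le|f_k|+|w_k|$ and $\alpha_k\le1$, it follows that $\sum\alpha_k^2|f_k|=\infty$.

Finally, (4.7) yields

$$s_{n+1}-\sum_{k=1}^n\theta_k(\sigma_{k+1}-\sigma_k)\ge\frac1{10}\sum_{k=1}^n\alpha_k^2|f_k|\longrightarrow\infty.$$

If $(x^k)$ were bounded, then $(s_k)$ would be bounded. By summation by parts, the sum on the left would have modulus at most $2\theta_1\sup_k|\sigma_k|<\infty$. This is impossible, so $(x^k)$ is unbounded. ∎

**Corollary 4.2.** *For a nonincreasing sequence $(\alpha_k)\subset(0,1]$, the following are equivalent.*

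*(a) For every finite-dimensional space (1.3), every nonexpansive $T$ with a fixed point and every $x^1$, the iterates (2.2) converge to a fixed point of $T$.*

*(b) The same holds for the single space $\mathbb R^3\times\mathbb R^3$ with $m=2$.*

*(c) $\sum\alpha_k=\infty$ and $\sup_kk\alpha_k^3<\infty$.*

*In particular, for $\alpha_k=k^{-\tau}$ with $\tau\ge0$, they hold exactly when $\frac13\le\tau\le1$.*

*Proof.* Corollary 3.5 shows that (c) implies (a), and (a) clearly implies (b). Assume (b). Theorem 4.1 gives $\sup_kk\alpha_k^3<\infty$. For $T=\frac12I$ the iteration is $x^{k+1}=(1-\alpha_k/2)x^k$. If $x^1\ne0$, it tends to the unique fixed point $0$ only when $\sum\alpha_k=\infty$. ∎

**Remark 4.3.** The stepsizes $\alpha_k=\big(\log(k+2)/(k+2)\big)^{1/3}$ satisfy the hypothesis of Theorem 1.1, and $\sum\alpha_k^p<\infty$ for every $p>3$. Theorem 4.1 nevertheless applies to them. This answers the questions in [11, Remark 3.2] negatively. The theorem also applies to every constant stepsize in $(0,1]$.

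**Remark 4.4.** Monotonicity of the stepsizes cannot be dropped from Theorem 4.1, as Remark 3.7 shows. We do not know an exact criterion for arbitrary stepsize sequences. We also do not know the least dimension in which (1.5) is necessary for nonincreasing stepsizes.
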